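# OMP-based DOA estimation: a counterexample and a short proof of a corrected performance guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract.** Emadi, Miandji and Unger (2018) state a lower bound on the probability that Orthogonal Matching Pursuit (OMP) detects $\tau$ sources with independent, bounded, zero-mean amplitudes. We show that this theorem is false, so it has no proof at full strength. For an explicit uniform linear array, the bound exceeds $1-10^{-8}$ while the probability of detection is below $10^{-100}$. We then prove a corrected bound, which has a different exponent and needs an additional condition on the sparsity. Its proof consists of two elementary estimates and Hoeffding's inequality. Let $\mu$ be the mutual coherence, $N$ the number of candidate angles, and $D$ a fixed bound on the ratio of source magnitudes. When $\mu\log N\to0$ and the noise is negligible, our condition asks that the limit of $\tau\mu$ be below $(D+1)/(2D+1)$. No larger constant works for all arrays and amplitude distributions.

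*Keywords:* Direction of arrival; Orthogonal Matching Pursuit; Mutual coherence; Support recovery

## 1. Introduction

On a finite grid of angles, Direction Of Arrival (DOA) estimation amounts to finding the support of a sparse vector. Orthogonal Matching Pursuit (OMP) [1] does this cheaply, by selecting one angle at a time. Guarantees for OMP in terms of the mutual coherence $\mu$ are attractive because $\mu$ is easy to compute from the array geometry.

The worst case is well understood. Tropp [2] proved noiseless recovery of $\tau$ sources when $(2\tau-1)\mu<1$, and this condition is sharp [3,4]. Ben-Haim, Eldar and Elad [5] treated Gaussian noise, and Amiraz, Krauthgamer and Nadler [6] refined their result. Herzet et al. [7] showed that $(2\tau-k-1)\mu<1$ suffices in the noiseless case once $k$ correct indices have been chosen. Decay of the amplitudes also relaxes the condition [8].

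For random amplitudes, one expects the interference between sources to cancel. Schnass and Vandergheynst [9] exploited this for thresholding, and Schnass [10] did so for OMP with decaying amplitudes. She also pointed out the obstacle for equal magnitudes: the random signs determine the order of selection. Miandji et al. [11] stated a bound for real dictionaries that requires no decay. Its counterpart for sensor arrays is the main theorem of Emadi, Miandji and Unger [12].

This paper began as an attempt to simplify the proof of that theorem, but the theorem is false. We give a counterexample, followed by a short proof of a corrected guarantee. The correction has an extra hypothesis and is therefore not the theorem of [12]. The counterexample shows that this hypothesis is asymptotically sharp for small coherence and negligible noise. We are not aware of an earlier refutation of [12], or of an earlier determination of this threshold.

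Section 2 fixes the model, and Section 3 records the facts about coherence that we need. The results are stated in Section 4 and evaluated for one array in Section 5. Section 6 concludes, and the main proofs are in the appendices.

**Notations** – We write $\mathbf A_j$ for column $j$ of $\mathbf A$ and $\mathbf A^H$ for the conjugate transpose. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are the sum and the maximum of the moduli of a vector's entries. The bracket $[P]$ equals $1$ if $P$ holds and $0$ otherwise.

## 2. Problem definition

An array of $L$ antennas observes

$$\mathbf y=\mathbf A\mathbf s+\mathbf w,\tag{1}$$

where $\mathbf A\in\mathbb C^{L\times N}$ has columns of Euclidean norm $\sqrt L$. The support $\Lambda$ of $\mathbf s$ has size $\tau$, with $1\le\tau<N$. The amplitudes $s_n$, $n\in\Lambda$, are independent and have mean zero. They satisfy $s_{\min}\le|s_n|\le s_{\max}$ for positive constants $s_{\min}$ and $s_{\max}$. The support may be random, in which case these assumptions apply conditionally on $\Lambda$. The noise $\mathbf w$ is independent of $\mathbf s$.

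OMP starts with $S=\emptyset$. In each iteration it takes a vector $\mathbf x$ that minimizes $\|\mathbf y-\mathbf A\mathbf x\|_2$ among vectors supported on $S$. It then adds to $S$ an index $j\notin S$ that maximizes $|\mathbf A_j^H(\mathbf y-\mathbf A\mathbf x)|$. *Detection* means that $S=\Lambda$ after $\tau$ iterations. Our results hold for every way of breaking ties.

The noise enters only through

$$P_\beta=\Pr\{\|\mathbf A^H\mathbf w\|_\infty\le\beta\},\qquad\beta\ge0.\tag{2}$$

For centered Gaussian noise with covariance $\sigma^2\mathbf I$, a union bound gives

$$P_\beta\ge\begin{cases}1-Ne^{-\beta^2/(L\sigma^2)}&\text{for circular complex noise},\\[2pt] 1-Ne^{-\beta^2/(2L\sigma^2)}&\text{for real noise}.\end{cases}\tag{3}$$

Indeed, in the first case $|\mathbf A_j^H\mathbf w|^2$ is exponential with mean $L\sigma^2$. In the second it is distributed as $\lambda_1G_1^2+\lambda_2G_2^2$, with independent standard normal $G_1,G_2$ and $0\le\lambda_1,\lambda_2\le L\sigma^2$, and $G_1^2+G_2^2$ is exponential with mean $2$. The counterexample covers both conventions.

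## 3. Mutual coherence

### 3.1. Arbitrary arrays

Let $\mu=\max_{m\ne n}|\mathbf A_m^H\mathbf A_n|/L$. We assume $\mu>0$, which is automatic when $N>L$. Define

$$\nu=\frac{\mu}{1+\mu},\qquad b=\frac{\beta}{L(1+\mu)},\qquad \mathbf E=\frac{\mathbf A^H\mathbf A}{L(1+\mu)}-\mathbf I,\qquad \mathbf z=\frac{\mathbf A^H\mathbf w}{L(1+\mu)}.\tag{4}$$

Every entry of $\mathbf E$, including the diagonal, has modulus at most $\nu$. Hence

$$\|\mathbf E\mathbf v\|_\infty\le\nu\|\mathbf v\|_1\quad\text{for all }\mathbf v.\tag{5}$$

The event in (2) is $\|\mathbf z\|_\infty\le b$. At any iteration of OMP, put $\mathbf d=\mathbf s-\mathbf x$. The scaled residual correlations are

$$\mathbf g=\frac{\mathbf A^H(\mathbf y-\mathbf A\mathbf x)}{L(1+\mu)}=\mathbf d+\mathbf E\mathbf d+\mathbf z.\tag{6}$$

For $j\in S$, least squares gives $g_j=0$. For $j\notin S$, we have $d_j=s_j$.

### 3.2. Uniform and thinned linear arrays

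Fix integers $K\ge3$ and $1\le R\le K$, and let $N=KR$. Place an antenna $l$ half-wavelengths along a line for each $l\in\{1,\dots,N\}$ not divisible by $K$. There are $L=(K-1)R$ antennas. For $R=1$ this is an ordinary Uniform Linear Array (ULA).

Choose the angles by $\cos\phi_n=2n/N-1$, $n=1,\dots,N$. The steering vectors have entries

$$e^{i\pi l\cos\phi_n}=(-1)^le^{2\pi i ln/N}.$$

Summing over all $l\le N$ and subtracting the multiples of $K$ gives

$$\mathbf A_m^H\mathbf A_n=N[m=n]-R[m\equiv n \bmod R].\tag{7}$$

Thus $\mu=1/(K-1)$, $\nu=1/K$ and $L(1+\mu)=N$.

Let $C=\{R,2R,\dots,KR\}$. By (7), $E_{mn}=-1/K$ for $m,n\in C$. Moreover $\|\sum_{n\in C}\mathbf A_n\|_2^2=KN-K^2R=0$, so the columns indexed by $C$ sum to zero. They form a regular simplex, a familiar extremal configuration in worst-case analyses of OMP; see for instance [4].

## 4. OMP performance guarantee

Put $\gamma=\mu s_{\max}$. For Gaussian noise and $Ls_{\min}\ge2\beta$, Theorem 1 of [12] asserts that

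$$\Pr\{\mathrm{det.}\}\ge\left(1-4N\exp\left(\frac{-(Ls_{\min}-2\beta)^2}{\frac{16\tau^2L^2\gamma^2}{N}+\frac{8L\gamma(Ls_{\min}-2\beta)}{3\sqrt2}}\right)\right)\left(1-N\sqrt{\frac{2\sigma^2}{\pi\beta^2L}}\,e^{-\frac{\beta^2}{2L\sigma^2}}\right).\tag{8}$$

Here $\beta$ is the bound on the noise correlations, as in (2). Our first result refutes (8).

**Theorem 1 (counterexample).** *Take the array of Section 3.2, $\beta=R/5$, and Gaussian noise with $\sigma=\beta/L$. Let $\Lambda\subset C$ be any fixed or random set of odd size $\tau<K$. Fix $D\ge1$, and let the amplitudes be independent with*

$$\Pr\{s_n=1\}=\frac D{D+1},\qquad\Pr\{s_n=-D\}=\frac1{D+1}.$$

*These amplitudes have mean zero, with $s_{\min}=1$ and $s_{\max}=D$, and $Ls_{\min}\ge2\beta$. Furthermore:*

*(a) The right-hand side of (8) is at least $1-4Ne^{-(K-2)/(18D^2)}-Ne^{-L/2}$, which tends to $1$ as $K\to\infty$.*

*(b) If $D=1$ and $\tau\ge2K/3$, then $\Pr\{\mathrm{det.}\}\le Ne^{-L/2}$.*

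*(c) If $K\to\infty$ and $\tau/K\to\alpha>(D+1)/(2D+1)$, then $\Pr\{\mathrm{det.}\}\to0$.*

Appendix A contains the proof. With $R=1$, the support can be uniformly random over the whole grid. With $R=K$, the signal is very sparse, since $\tau<\sqrt N$.

In (b), OMP selects a wrong index for every sign pattern and every noise vector with $\|\mathbf A^H\mathbf w\|_\infty\le\beta$. Treating the noise bound as a sure assumption therefore does not rescue (8). Neither does another stopping rule, since OMP never discards an index.

The following guarantee replaces (8).

**Theorem 2 (corrected guarantee).** *Assume the model of Section 2, with any noise independent of $\mathbf s$. For $\beta\ge0$, take $\nu$ and $b$ from (4), and set*

$$\kappa=2\tau\nu-1+\frac{2b}{s_{\min}},\qquad\Delta=s_{\min}-2b-\kappa\,(2s_{\max}+s_{\min}).\tag{9}$$

*(a) If $\kappa<0$, then $\Pr\{\mathrm{det.}\}\ge P_\beta$.*

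*(b) If $\Delta>0$, then*

$$\Pr\{\mathrm{det.}\}\ge\left(1-4N\exp\left(\frac{-\Delta^2}{16\tau\nu^2s_{\max}^2}\right)\right)P_\beta.\tag{10}$$

Appendix B contains the proof. The condition $\kappa<0$ is equivalent to $Ls_{\min}(1-(2\tau-1)\mu)>2\beta$, so part (a) is the guarantee of [5] in our normalization. Part (b) extends beyond that range. Together with Theorem 1, it determines how far random amplitudes can extend a guarantee that is valid for all arrays and distributions.

**Corollary 1.** *Fix $D=s_{\max}/s_{\min}$. Consider a sequence of instances of the model with*

$$\mu\log N\to0,\qquad\frac{\beta}{Ls_{\min}}\to0,\qquad P_\beta\to1,\qquad\tau\mu\to\alpha<1.$$

*If $\alpha<(D+1)/(2D+1)$, then $\Pr\{\mathrm{det.}\}\to1$. For each $\alpha\in\big((D+1)/(2D+1),1\big)$, there is such a sequence on ULAs with $\Pr\{\mathrm{det.}\}\to0$.*

**Proof.** In the first case $\Delta/s_{\min}\to1-(2\alpha-1)(2D+1)>0$, and $\tau\nu^2=O(\mu)$. The term subtracted in (10) is eventually at most $4Ne^{-c/\mu}$ for some $c>0$, and this tends to zero. In the second case, apply Theorem 1(c) with $R=1$. There $\mu=1/L$, $N=L+1$, $\beta=1/5$, and $P_\beta\to1$ by (3). □

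For sources of equal magnitude, randomness thus raises the threshold for $\tau\mu$ from $1/2$ to $2/3$. The gain vanishes as the dynamic range grows.

We now locate the gap in [12]. The proof there treats the separation of the initial correlations,

$$\min_{j\in\Lambda}|\mathbf A_j^H\mathbf y|>\max_{j\notin\Lambda}|\mathbf A_j^H\mathbf y|,\tag{11}$$

as sufficient for detection; see [12, Eq. (A.13)], which also allows equality. The same step occurs in [11]. Condition (11) makes the first choice of OMP correct, but later choices use different residuals.

What (11) does guarantee is the success of thresholding, which keeps the $\tau$ largest initial correlations. For that event no extra sparsity hypothesis is needed, as the following version of the result of [9] shows.

**Proposition 1.** *In the model of Section 2, if $Ls_{\min}\ge2\beta$, then (11) holds with probability at least*

$$\left(1-4N\exp\left(\frac{-(Ls_{\min}-2\beta)^2}{16\tau L^2\gamma^2}\right)\right)P_\beta.\tag{12}$$

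This is also proved in Appendix B. In the setting of Theorem 1(c), the bound (12) tends to $1$. With probability tending to $1$, therefore, (11) holds and OMP still fails.

Two further changes from (8) correct computations in [12].

- Summing the $N$ variance bounds in [12, Eq. (A.10)] gives $\tau\gamma^2$, whereas [12, Eq. (A.12)] uses $\tau^2\gamma^2/N$.
- The usual tail estimate for a real Gaussian of variance $L\sigma^2$ has prefactor $\sqrt{2L\sigma^2/(\pi\beta^2)}$. This is $L$ times the prefactor in [12, Eq. (A.22)].

Theorem 1(a) remains true after both corrections, so they do not suffice to repair (8).

Finally, (8) does hold as printed in a restricted range. Suppose that the noise is circular complex, that $\kappa<0$, and that the second factor of (8) is nonnegative. Suppose also that $t=\beta/(\sigma\sqrt L)>0$ satisfies $Lte^{-t^2/2}\le\sqrt{2/\pi}$. The second factor is then at most $1-Ne^{-t^2}\le P_\beta$, and the first is at most $1$. Theorem 2(a) now gives (8).

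## 5. Numerical results

Take the setting of Theorem 1 with $K=501$, $R=1$ and $D=1$, now allowing any $\tau\le500$. This is a ULA with $500$ antennas and $501$ angles, with random signs as amplitudes, $\beta=1/5$ and $\sigma=1/2500$. The table evaluates the proved bounds; no simulation is involved.

| Sources $\tau$ | Right-hand side of (8) | True probability of detection | Justification |
|---|---|---|---|
| $\le250$ | $>1-10^{-8}$ | $>1-10^{-100}$ | Theorem 2(a) |
| $275$ | $>1-10^{-8}$ | $>1-10^{-8}$ | Theorem 2(b) |
| $290$ | $>1-10^{-8}$ | $>0.999$ | Theorem 2(b) |
| $335$ | $>1-10^{-8}$ | $<10^{-100}$ | Theorem 1(b) |

Here $1-P_\beta\le501e^{-250}<10^{-100}$. For $\tau=275$ and $\tau=290$, the ratio $\Delta/\nu$ equals $352.4$ and $262.4$, respectively.

## 6. Conclusion

The guarantee of [12] fails because OMP can remove all sources of one sign first, which destroys the cancellation among those that remain. Under the additional condition $\Delta>0$, a guarantee of the same product form holds and has a short proof. In the regime of Corollary 1, its sparsity threshold is the best possible over all arrays and amplitude distributions. Particular arrays or distributions may allow many more sources, and we do not claim that the dependence on the noise is optimal.

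## Appendix A. Proof of Theorem 1

The failure comes from a deterministic fact.

**Lemma 1.** *Take the array of Section 3.2 and $D\ge1$. Let $\mathbf s$ vanish outside $C$, and let its entries in $C$ consist of $p$ ones, $q_0$ entries equal to $-D$, and $h\ge1$ zeros. If $p>\max(q_0,h)$ and $\|\mathbf A^H\mathbf w\|_\infty\le R/5$, then OMP selects an index outside $\Lambda$ within $q_0+1\le\tau$ iterations.*

**Proof.** Suppose that $S$ contains only indices of negative entries, as it does initially. Let $q=q_0-|S|$ and $U=C\setminus S$. We show that the next index cannot be that of a positive entry.

Since $\mathbf d$ is supported in $C$, the vector $\mathbf E\mathbf d$ is constant on $C$. By (6), $g_j$ equals $s_j+z_j$ minus a constant for $j\in U$. The columns in $C$ sum to zero and $\mathbf g$ vanishes on $S$, so $\sum_{j\in U}g_j=0$. The constant is therefore the average of $\mathbf s+\mathbf z$ over $U$. As $\|\mathbf z\|_\infty\le1/(5K)$, we obtain

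$$|g_j-(s_j-m)|\le\frac2{5K}\quad(j\in U),\qquad m=\frac{p-Dq}{p+q+h}\in[-D,1].\tag{A.1}$$

A positive entry has $|s_j-m|=1-m$. If $q\ge1$, the value for a negative entry exceeds this by

$$(D+m)-(1-m)=\frac{(D+1)(p-q)+(D-1)h}{p+q+h}\ge\frac1K.$$

If $q=0$, the value for a zero entry of $C$ exceeds it by

$$m-(1-m)=\frac{p-h}{p+h}\ge\frac1K.$$

Both gaps are larger than twice the error in (A.1). Hence OMP selects either a negative entry or an index outside $\Lambda$. The first alternative can occur only $q_0$ times. □

**Proof of Theorem 1.** The assertions preceding (a) are immediate.

(a) We have $L\gamma=RD$ and $Ls_{\min}-2\beta=R(K-7/5)$. Also $\tau^2/N\le\tau\le K-1$ and $8/(3\sqrt2)<2$. The exponent in the first factor of (8) therefore has absolute value at least

$$\frac{(K-7/5)^2}{18D^2(K-1)}\ge\frac{K-2}{18D^2}.$$

The second factor equals $1-N\sqrt{2/(\pi L^3)}\,e^{-L/2}$. The stated bound follows from $(1-u)(1-v)\ge1-u-v$ for $u,v\ge0$. It tends to $1$ because $N\le K^2$ and $L\ge K-1$. These estimates do not use the parity of $\tau$. They also apply when $\tau^2/N$ is replaced by $\tau$ and the noise prefactor is multiplied by $L$.

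(b) By (3), the noise condition of Lemma 1 fails with probability at most $Ne^{-L/2}$. Negating both $\mathbf s$ and $\mathbf w$ leaves the moduli of all correlations unchanged. Since $\tau$ is odd, we may thus assume $p>q_0$. Then $p>\tau/2\ge K-\tau=h$, and Lemma 1 applies.

(c) For $D=1$, use (b). For $D>1$, the law of large numbers gives, in probability,

$$\frac pK\to\frac{\alpha D}{D+1},\qquad\frac{q_0}K\to\frac{\alpha}{D+1},\qquad\frac hK\to1-\alpha.$$

The first limit exceeds the second because $D>1$. It exceeds the third because $\alpha>(D+1)/(2D+1)$. Since $P_\beta\to1$, Lemma 1 applies with probability tending to $1$. □

## Appendix B. Proofs of Theorem 2 and Proposition 1

The only external tool is Hoeffding's inequality [13]. If $X_1,\dots,X_\tau$ are independent, real and centered, with $|X_n|\le a$, then for $u>0$

$$\Pr\Big\{\Big|\sum_nX_n\Big|\ge u\Big\}\le2e^{-u^2/(2\tau a^2)}.$$

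Given $\Lambda$, each entry of $\mathbf E\mathbf s$ is a sum of $\tau$ independent centered terms of modulus at most $\nu s_{\max}$. If the sum has modulus at least $u$, then its real or imaginary part has modulus at least $u/\sqrt2$. A union bound yields

$$\Pr\{\|\mathbf E\mathbf s\|_\infty\ge u\}\le4N\exp\left(\frac{-u^2}{4\tau\nu^2s_{\max}^2}\right).\tag{B.1}$$

The next lemma controls all iterations through the single vector $\mathbf E\mathbf s$, which does not depend on the choices made by OMP. A first error can occur only early in the run, and an early error forces $\mathbf E\mathbf s$ to be large. The first of these two facts is a noisy form of the condition of Herzet et al. [7].

**Lemma 2.** *If $\|\mathbf z\|_\infty\le b$ and detection fails, then $\kappa\ge0$ and $\|\mathbf E\mathbf s\|_\infty\ge\Delta/2$.*

**Proof.** Consider the first iteration that selects a wrong index. At that moment $S\subset\Lambda$ and $k=|S|<\tau$. Put $\eta=\|\mathbf E\mathbf d+\mathbf z\|_\infty$, so that $|g_j-d_j|\le\eta$ for all $j$ by (6).

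The wrong index has $d_j=0$, so its correlation has modulus at most $\eta$. This correlation is maximal, and hence $\|\mathbf g\|_\infty\le\eta$. It follows that

$$s_{\min}\le|d_j|\le2\eta\quad(j\in\Lambda\setminus S).$$

In particular $\eta\ge s_{\min}/2$. For $j\in S$ we have $g_j=0$, so $|d_j|\le\eta$ and $|x_j|\le s_{\max}+\eta$. Therefore

$$\|\mathbf d\|_1\le(2\tau-k)\eta,\qquad\|\mathbf x\|_1\le k(s_{\max}+\eta).$$

Apply (5) to $\mathbf E\mathbf d$, first directly and then in the form $\mathbf E\mathbf s-\mathbf E\mathbf x$:

$$\eta\le(2\tau-k)\nu\eta+b,\qquad\eta\le\|\mathbf E\mathbf s\|_\infty+k\nu(s_{\max}+\eta)+b.$$

Divide both inequalities by $\eta$ and use $1/\eta\le2/s_{\min}$. After rearranging, they become

$$k\nu\le\kappa,\qquad2\|\mathbf E\mathbf s\|_\infty\ge s_{\min}-2b-k\nu\,(2s_{\max}+s_{\min}).$$

The first gives $\kappa\ge0$. Substituting it into the second gives $2\|\mathbf E\mathbf s\|_\infty\ge\Delta$. □

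**Proof of Theorem 2.** If $\kappa<0$, Lemma 2 shows that detection occurs whenever $\|\mathbf z\|_\infty\le b$. This proves (a). If $\Delta>0$, detection occurs whenever $\|\mathbf z\|_\infty\le b$ and $\|\mathbf E\mathbf s\|_\infty<\Delta/2$. These two events are independent, so (B.1) with $u=\Delta/2$ proves (b). □

**Proof of Proposition 1.** Let $u=s_{\min}/2-b>0$. At the first iteration, $\mathbf g=\mathbf s+\mathbf E\mathbf s+\mathbf z$. If $\|\mathbf z\|_\infty\le b$ and $\|\mathbf E\mathbf s\|_\infty<u$, then $\|\mathbf g-\mathbf s\|_\infty<s_{\min}/2$, which implies (11). The bound (12) follows from independence, (B.1), and

$$\frac{2u}{\nu}=\frac{L(1+\mu)s_{\min}-2\beta}{L\mu}\ge\frac{Ls_{\min}-2\beta}{L\mu}\ge0.\qquad\square$$

## References

[1] Y. Pati, R. Rezaiifar, P.S. Krishnaprasad, Orthogonal matching pursuit: recursive function approximation with applications to wavelet decomposition, in: Proc. 27th Asilomar Conference on Signals, Systems and Computers, 1993, pp. 40–44.

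[2] J. Tropp, Greed is good: algorithmic results for sparse approximation, IEEE Trans. Inf. Theory 50 (10) (2004) 2231–2242.

[3] T. Cai, L. Wang, G. Xu, Stable recovery of sparse signals and an oracle inequality, IEEE Trans. Inf. Theory 56 (7) (2010) 3516–3522.

[4] J. Wang, B. Shim, A simple proof of the mutual incoherence condition for orthogonal matching pursuit, arXiv:1105.4408.

[5] Z. Ben-Haim, Y. Eldar, M. Elad, Coherence-based performance guarantees for estimating a sparse vector under random noise, IEEE Trans. Signal Process. 58 (10) (2010) 5030–5043.

[6] C. Amiraz, R. Krauthgamer, B. Nadler, Tight recovery guarantees for orthogonal matching pursuit under Gaussian noise, arXiv:1905.12347.

[7] C. Herzet, C. Soussen, J. Idier, R. Gribonval, Exact recovery conditions for sparse representations with partial support information, IEEE Trans. Inf. Theory 59 (11) (2013) 7509–7524.

[8] C. Herzet, A. Drémeau, C. Soussen, Relaxed recovery conditions for OMP/OLS by exploiting both coherence and decay, IEEE Trans. Inf. Theory 62 (1) (2016) 459–470.

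[9] K. Schnass, P. Vandergheynst, Average performance analysis for thresholding, IEEE Signal Process. Lett. 14 (11) (2007) 828–831.

[10] K. Schnass, Average performance of orthogonal matching pursuit (OMP) for sparse approximation, arXiv:1809.06684.

[11] E. Miandji, M. Emadi, J. Unger, E. Afshari, On probability of support recovery for orthogonal matching pursuit using mutual coherence, arXiv:1706.09288.

[12] M. Emadi, E. Miandji, J. Unger, OMP-based DOA estimation performance analysis, Digit. Signal Process. 79 (2018) 57–65.

[13] W. Hoeffding, Probability inequalities for sums of bounded random variables, J. Am. Stat. Assoc. 58 (301) (1963) 13–30.
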